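# Phantom Tori in the Topological Featurization of Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Kim and Rinaldo featurize a time series by delay embedding, denoising with principal component analysis (PCA), and Rips persistent homology. We determine what this procedure returns on pure noise when the window covers a fixed fraction of the record. For unit delay and any short-memory stationary Gaussian noise with positive spectral density, the rescaled cloud of the first $l$ principal components converges to a deterministic thickened torus of dimension $\lfloor l/2\rfloor$. Its persistence diagrams converge, in every degree, to those of a flat torus. Up to scale, the limit does not depend on the noise. For every fixed delay, at least $\lfloor l/2\rfloor$ loops persist at the scale of the whole cloud. The proof describes the leading singular vectors of a random Hankel matrix entry by entry.

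*Keywords:* time-delayed embedding, principal component analysis, persistent homology, homological noise, random Hankel matrices

## 1 Introduction

Topological data analysis studies a time series through the shape of its sliding windows. A prominent loop is read as periodicity, and a torus as quasi-periodicity [2, 3]. Long windows give high-dimensional point clouds, so Kim, Kim and Rinaldo [1] apply PCA before computing persistence. They prove that this step preserves the topology of a low-rank signal, and they argue that it reduces homological noise.

Their argument treats the subspace chosen by PCA as given. When there is no signal, the noise chooses the subspace. We therefore ask: *what does the algorithm of [1] return on pure noise?* We work in the regime suggested by their synthetic experiment, where the window spans 120 of the 250 time points and three components are kept.

The answer is that the denoising step creates a circle or a torus. For example, take $N$ independent standard Gaussians, unit delay, window length $N/2$ and two components. The resulting cloud asymptotically fills an annulus. Its inner radius is $(0.8288\ldots+o(1))\sqrt{\log N}$, which is more than half of its outer radius.

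**Related Work.** Sliding-window persistence of deterministic signals is analyzed in [2, 3]. The homology of independent noise in fixed dimension is studied in [4]. That filtering can turn noise into cycles goes back to Slutzky [5]. Allen and Smith [6] stressed that noise produces oscillatory pairs in singular spectrum analysis, and designed Monte Carlo tests against them. The phantom oscillations of PCA described by Shinn [7] arise from smoothness or time shifts in the data. The effect proved here occurs even when the population covariance is the identity.

The closest rigorous results concern norms. Sen and Virág [8] found the asymptotic top eigenvalue of a symmetric random Toeplitz matrix, and Onatski [9] found the norm of rectangular Toeplitz and Hankel matrices. Their constants come from a convolution problem whose square case was studied by Garsia, Rodemich and Rumsey [10]. Conjecture 1 of [8] predicts that the top eigenvector of the symmetric model is described by the optimizer of that problem.

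We borrow from [8, 9] the circulant embedding and the idea of isolating clusters of large Fourier coefficients. We then prove an analogue of the predicted shape for trajectory matrices. It is needed in the uniform norm, because a few stray points can fill a hole.

**Contributions.** (1) We show that the convolution problem has a unique nonnegative optimizer for every aspect ratio. (2) We show that the leading principal components of noise form sine–cosine pairs with this optimizer as envelope, uniformly in time. (3) We identify the limiting point cloud, diagrams and landscapes. (4) We show that for white noise the effect disappears if PCA is omitted or the window is very short.

## 2 Topological Data Analysis of Time Series

### 2.1 Rips complexes, diagrams, and landscapes

As in [1], the Rips complex $R_A(r)$ consists of the finite subsets of $A$ of diameter less than $2r$. We write $Dgm_k(A)$ for its degree-$k$ persistence diagram over a fixed field. The $j$-th landscape at $t$ is the $j$-th largest value of $\max\{0,\min(t-b,b'-t)\}$ over the points $(b,b')$ of the diagram.

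We use three known facts. Here $d_B$, $d_{GH}$ and $d_H$ are the bottleneck, Gromov–Hausdorff and Hausdorff distances.

* For totally bounded spaces, $d_B(Dgm_k(A),Dgm_k(A'))\le d_{GH}(A,A')$ [11]. For subsets of a common space, $d_{GH}\le d_H$.
* Landscapes are 1-Lipschitz from $d_B$ to the uniform norm [12].
* A Euclidean circle of radius $\rho$ has empty diagrams in positive even degrees. In degree $2j+1$ its diagram is the single point $\big(\rho\sin\frac{\pi j}{2j+1},\ \rho\sin\frac{\pi(j+1)}{2j+3}\big)$ [13].

### 2.2 Time-delayed embedding and the noise model

Let $(x_t)$ be a centered stationary Gaussian sequence with absolutely summable autocovariance $\gamma$. Assume that $f(\xi)=\sum_h\gamma(h)e^{-ih\xi}$ is strictly positive, and rescale so that $\max f=1$. White noise and all stationary invertible Gaussian ARMA processes qualify.

Fix a delay $\tau\ge1$ and a number of components $l\ge2$. From $N=\tau(n+m-1)$ observations, form the trajectory matrix $X$ with rows
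$$X_t=(x_t,x_{t+\tau},\dots,x_{t+(m-1)\tau}),\qquad 0\le t<\tau n .$$
As in the proofs of [1], PCA uses the leading orthonormal eigenvectors $v_1,v_2,\dots$ of $X^\top X$. The scores are $Y_j=Xv_j$, and the output cloud is $X^l=\{(Y_1(t),\dots,Y_l(t))\}_t$.

Unless stated otherwise, $N\to\infty$ with $m/n\to\beta\in(0,\infty)$. We write "whp" for "with probability tending to one".

## 3 Principal Components of Pure Noise

The principal components are governed by
$$\Lambda=\sup\big\{\|U*V\|_2^2:\ U\in L^2[0,1],\ V\in L^2[0,\beta],\ \|U\|_2=\|V\|_2=1\big\}.$$
Constant functions and Young's inequality give $\frac23\min(1,\beta)\le\Lambda\le\min(1,\beta)$.

**Proposition 3.1.** *For every $\beta>0$, exactly one nonnegative pair $(U,V)$ attains $\Lambda$. Each of $U,V$ is strictly positive and Lipschitz on its closed interval, and is symmetric decreasing about the midpoint. Moreover, $U(0)^2+\beta V(0)^2=1$ and $\Lambda U^2\le1$.*

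Define the *envelope* and its extreme values by
$$E=\sqrt{2\Lambda}\,U,\qquad \rho=E(0)>0,\qquad \rho_+=E(1/2)\le\sqrt2 .$$
For $\beta=1$, uniqueness gives $U=V$, so $U(0)^2=1/2$. Hence $\rho=\sqrt\Lambda=0.8288\ldots$, the constant computed in [10] and appearing in [8].

**Proposition 3.2.** *Fix $d\ge1$. There are random frequencies $\theta_1,\dots,\theta_d$ and random unit vectors $c_1,\dots,c_d\in\mathbb C^\tau$ for which the following limits hold in probability.*

*(i) For each $\nu\le d$,*
$$\max_{0\le t<n,\ 0\le r<\tau}\left|\frac{(Y_{2\nu-1}+iY_{2\nu})(\tau t+r)}{\sqrt{\log N}}-c_\nu(r)\,E(t/n)\,e^{i\theta_\nu t}\right|\to0 .$$

*(ii) For each nonzero $(k_1,\dots,k_d)\in\mathbb Z^d$, we have $n\operatorname{dist}\big(\sum_\nu k_\nu\theta_\nu,\,2\pi\mathbb Z\big)\to\infty$.*

*(iii) We have $|c_\nu(r)|\to\tau^{-1/2}$ for all $\nu$ and $r$, provided that*

**(A)** *no two maximum points of $f$ differ by $2\pi r/\tau$ for an integer $0<r<\tau$.*

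Condition (A) is vacuous when $\tau=1$. It holds for every $\tau$ when $f$ has a single maximum point modulo $2\pi$, as for an AR(1) process with nonzero coefficient.

Part (i) produces the holes, since the envelope stays positive up to both ends of the record. Part (ii) makes the different pairs rotate independently.

## 4 Homological Analysis

Let $d=\lfloor l/2\rfloor$ and $s_N=\sqrt{(\log N)/\tau}$. Define the flat torus and its thickening
$$\mathbb T^d_\rho=\{z\in\mathbb C^d:|z_1|=\dots=|z_d|=\rho\},\qquad \mathcal A_l=\bigcup_{\varrho\in[\rho,\rho_+]}\mathbb T^d_\varrho\times[-\varrho,\varrho]^{\,l-2d}\subset\mathbb R^l .$$

**Theorem 1.** *Assume (A). Then, in probability,*
$$d_H(X^l/s_N,\mathcal A_l)\to0\quad\text{and}\quad d_B\big(Dgm_k(X^l/s_N),Dgm_k(\mathbb T^d_\rho)\big)\to0\ \text{ for every }k .$$
*The limit in degree one consists of exactly $d$ copies of $(0,\sqrt3\rho/2)$. Hence the first $d$ degree-one landscapes converge uniformly to $\max\{0,\min(t,\sqrt3\rho/2-t)\}$, and all others converge to zero.*

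For $l=2$ or $3$, the limiting diagrams are those of a circle, listed in Section 2.1.

White noise with $\tau>1$ violates (A). The cloud is then close to a union of $\tau$ thickened tori, and the loops remain.

**Theorem 2.** *There is $c>0$, depending only on $\beta$ and $\tau$, such that the following holds with or without (A). For every $\eta>0$, whp $Dgm_1(X^l/s_N)$ has at least $d$ points with birth at most $\eta$ and death at least $c$.*

The next result shows that both PCA and the window length matter.

**Proposition 4.1.** *Let $k\ge1$.*

*(i) If $\gamma$ is nonincreasing on $h\ge0$, the unprojected cloud $X/\sqrt m$ has diameter of order one, and $Dgm_k(X/\sqrt m)$ converges in probability to the empty diagram.*

*(ii) For white noise and $l\le m=o(\log N)$, the cloud $X^l/\sqrt{2\log N}$ converges in probability to the unit ball. Its degree-$k$ diagram converges to the empty diagram.*

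The proofs are in Appendices A and B. These results are consistent with the stability bound of [1], whose error term $\sqrt m\|\epsilon\|_\infty$ far exceeds $s_N$. A true sinusoid of fixed amplitude gives a loop of size $\sqrt m$, whereas the phantom has size $\sqrt{\log N}$. So the absolute size of a loop can separate signal from noise, but prominence relative to the cloud is not by itself evidence of a signal.

## 5 Conclusion

With long windows, PCA turns stationary Gaussian noise into a cloud with the persistence diagrams of a periodic or quasi-periodic signal. Theorem 1 gives the corresponding null value. For noise of general scale satisfying (A), the longest degree-one bar has length
$$\Big(\tfrac{\sqrt3}{2}\rho+o(1)\Big)\sqrt{\max f\cdot(\log N)/\tau}.$$
The results are asymptotic, and we give no rate. We have not treated non-Gaussian noise, column-centered PCA, or windows between $\log N$ and $o(N)$.

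# APPENDIX

## A Proofs of Section 3

### A.1 The envelope

A *wave* is a pair of sequences, indexed by $0\le t<n$ and $0\le s<m$, of the form
$$W=(2n)^{-1/2}\big(c\,U(t/n)e^{i\theta t},\ c'\,V(\beta s/m)e^{i\theta s}\big),$$
where $c\in\mathbb C^\tau$, $c'\in\mathbb C$ and $|c|=|c'|=1$.

**Lemma A.1.** *Uniformly over unit vectors $u\in\ell^2([0,n);\mathbb C^\tau)$ and $v\in\ell^2([0,m))$, we have $\|u*v\|^2\le(\Lambda+o(1))n$. If $\|u*v\|^2/n\to\Lambda$, then the distance from $2^{-1/2}(u,v)$ to the set of waves tends to zero.*

*Proof of Proposition 3.1 and Lemma A.1.*

**Step 1: compactness.** We use a splitting of Brezis–Lieb type [14]. Pass to a subsequence along which the discrete maximum of $\|u*v\|^2/n$ converges, to $\bar\Lambda$ say. Sampling continuous functions shows that $\bar\Lambda\ge\Lambda$. Take any $u,v$ with $\|u*v\|^2/n\to\bar\Lambda$.

Put $\tilde u(\xi)=n^{-1/2}\sum_tu_te^{-i\xi t/n}$ for $|\xi|\le\pi n$, and zero elsewhere. Define $\tilde v$ likewise. These functions are uniformly bounded, have norm one in $L^2(d\xi/2\pi)$, and satisfy
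$$\frac{\|u*v\|^2}n=\int|\tilde u|^2|\tilde v|^2\frac{d\xi}{2\pi}\le\sup|\tilde u||\tilde v|.$$
After a common modulation we may therefore assume $|\tilde u(0)||\tilde v(0)|\ge\Lambda/2$.

Along a further subsequence, the step functions $\sqrt n\,u_{\lfloor ns\rfloor}$ and $\sqrt n\,v_{\lfloor ns\rfloor}$ converge weakly to $U_\infty$ and $V_\infty$, with squared norms $p,q\in(0,1]$. The transforms converge locally uniformly.

Write $u=u'+u''$ and $v=v'+v''$, where $u',v'$ are the cell-average discretizations of the limits. Then $\|u''\|^2\to1-p$ and $\|v''\|^2\to1-q$, and $\tilde u',\tilde v'$ converge in $L^2$. Thus $\tilde u\tilde v-\tilde u''\tilde v''$ is uniformly small in $L^2(|\xi|>\Xi)$ for large $\Xi$. Splitting the integral at $|\xi|=\Xi$ gives
$$\bar\Lambda\le\|U_\infty*V_\infty\|^2+\bar\Lambda(1-p)(1-q)\le\Lambda pq+\bar\Lambda(1-p)(1-q).$$
This forces $p=q=1$ and $\bar\Lambda=\Lambda$. So the convergence is strong, and each nonzero component of $U_\infty$, once normalized, forms a maximizer with $V_\infty$.

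**Step 2: structure of maximizers.** A maximizer satisfies $\Lambda U=V*\overline{V(-\cdot)}*U$ on the interval of $U$, and the symmetric equation for $V$. Both functions are therefore continuous on their closed intervals.

The pair $(|U|,|V|)$ is also a maximizer. Its kernels are nonnegative, and positive near zero. So the zero sets of $|U|$ and $|V|$ are open and closed, hence empty.

The equality $|U*V|=|U|*|V|$ forces $\arg U(t)+\arg V(s)$ to depend only on $t+s$. The two phases are then affine with a common slope. Thus Lemma A.1 follows once the positive maximizer is known to be unique.

For a positive maximizer $(U,V)$, the real functions that maximize against $V$ form the unit sphere of an eigenspace. None of them vanishes anywhere, so this eigenspace is one-dimensional. Hence $U$ and $V$ determine each other. Reflection preserves $|\hat U|$ and $|\hat V|$, so both functions are symmetric.

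**Step 3: a consequence of non-uniqueness.** After dilating, translating and possibly exchanging $U$ and $V$, the intervals are centered and have lengths $1$ and $b\ge1$. In Steps 3 and 4, $\Lambda$ refers to this normalization.

Suppose that $(U_1,V_1)$ and $(U_2,V_2)$ are distinct positive maximizers. Then $U_\pm=U_1\pm U_2$ and $V_\pm=V_1\pm V_2$ are all nonzero. Let $p,q$ be the normalizations of $U_+,U_-$, and $p',q'$ those of $V_+,V_-$. Both pairs are orthonormal. Set
$$x=1-\frac{\|p*p'\|^2}\Lambda,\quad y=\frac{\|q*p'\|^2}\Lambda,\quad z=\frac{\|p*q'\|^2}\Lambda,\quad t=\frac{\|U_-\|^2}{\|U_+\|^2}.$$

The form $\Delta(P,Q)=\Lambda\|P\|^2\|Q\|^2-\|P*Q\|^2$ is nonnegative. It vanishes, together with its gradient, at both maximizers. Hence $\Delta(a_1U_1+a_2U_2,\,b_1V_1+b_2V_2)$ contains only the monomials $a_1^2b_2^2$, $a_2^2b_1^2$ and $a_1a_2b_1b_2$.

Writing $\Delta_{\pm\pm}=\Delta(U_\pm,V_\pm)$, we get $\Delta_{++}=\Delta_{--}$, $\Delta_{+-}=\Delta_{-+}$, and
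$$\Delta_{++}+\Delta_{-+}=2\Delta(U_1,V_2)+2\Delta(U_2,V_1)=2\langle U_-*V_+,\,U_+*V_-\rangle .$$
The last equality follows from Plancherel, since all the Fourier transforms are real.

Since $\Delta_{--}\le\Lambda\|U_-\|^2\|V_-\|^2$ and $\|V_-\|\le\|V_+\|$, we have $x\le t$. Since $\Delta_{-+}\le\Lambda\|U_-\|^2\|V_+\|^2$, we have $\Delta_{++}\ge(x/t)\Delta_{-+}$. Cauchy–Schwarz and $\Delta_{-+}^2=\Delta_{-+}\Delta_{+-}$ now give
$$(1+x/t)^2(1-y)(1-z)\le4yz .$$

Suppose that numbers $e_0\le e_1$ with $e_0+e_1<1$ satisfy
$$t\le e_0,\qquad y\le e_0+x,\qquad z\le e_1+x. \tag{1}$$
Then $yz\le e_0e_1(1+x/t)^2$, and therefore
$$(1-2e_0)(1-e_0-e_1)\le4e_0e_1. \tag{2}$$

**Step 4: contradiction.** Put $\kappa=\pi/(b+1)$, $\xi_j=(2j+1)\kappa$, and
$$\mu_j=\int_{-1/2}^{1/2}\cos^2(\xi_js)\,ds=\frac12+\frac{\sin\xi_j}{2\xi_j},\qquad r=\sup_{j\ge1}\frac{\mu_j}{\mu_0}\le1,\qquad \eta=\frac{\kappa-\sin\kappa}\pi .$$
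The functions $\sqrt{2/(b+1)}\cos\xi_js$, $j\ge0$, form an orthonormal basis of the even functions on the centered interval of length $b+1$. If $P,Q$ are real and even and $Q$ has coefficients $Q_j$ in this basis, then
$$\|P*Q\|^2=\sum_j\hat P(\xi_j)^2Q_j^2 . \tag{3}$$
Taking $P$ and $Q$ proportional to $\cos\kappa s$ and keeping the term $j=0$ gives $\Lambda\ge\mu_0(1-\eta)$. Constant functions give $\Lambda\ge1-1/(3b)$.

We need two elementary estimates. First, $\sin\xi/\xi<0.13$ for $\xi\ge\pi$. So for $b\le2$ we have $r\mu_0\le0.565<\Lambda$.

Second, let $b\ge2$. Then $\varsigma:=\sin\kappa/\kappa\ge0.826$, $\eta<0.058$, and $r\le\max(\mu_1/\mu_0,\,0.62)$. Also
$$1-\frac{\mu_1}{\mu_0}=\frac{4\kappa^2\varsigma^3}{3(1+\varsigma)}>0.4\kappa^2>\frac{7\kappa^3}{6\pi}\ge7\eta .$$
Consequently
$$r<\max(1-7\eta,\ 0.63)\le\frac{(1-\eta)(1-5\eta)}{1+\eta}\qquad(b\ge2). \tag{4}$$

In both cases $r\mu_0<\Lambda$. So (3) forces $\hat U_i(\kappa)^2\ge\Lambda\ge\mu_0(1-\eta)$ for $i=1,2$. Each $U_i$ thus makes an angle at most $\arcsin\sqrt\eta$ with $\cos\kappa s$, and hence $t\le\eta/(1-\eta)$.

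Bessel's inequality and (3) give
$$\Lambda(1-x+y)\le\mu_0,\qquad \Lambda(1-x+z)\le(1+r)\mu_0 .$$
Bessel's inequality and Plancherel also give
$$\Lambda(1-x+z)\le\int\hat p(\xi)^2\Big(\frac b2+\frac{\sin b\xi}{2\xi}\Big)\frac{d\xi}{2\pi}=\frac b2+\frac14\Big(\int p\Big)^2\le\frac b2+\frac14 .$$

The number $\eta$ decreases with $b$. It is below $2/11$ at $b=1$ and below $1/10$ at $b=3/2$. The ratio $(b/2+1/4)/(1-1/(3b))$ increases with $b$. Hence (1) holds with the following choices.

| Range | $e_0$ | $e_1$ | Why (2) fails |
|---|---|---|---|
| $1\le b\le3/2$ | $2/9$ | $2/7$ | $155/567>144/567$ |
| $3/2\le b\le2$ | $1/9$ | $1/2$ | $49/162>36/162$ |
| $b\ge2$ | $\frac\eta{1-\eta}$ | $\frac{r+\eta}{1-\eta}$ | (2) reads $(1-\eta)(1-5\eta)\le r(1+\eta)$, contradicting (4) |

This proves uniqueness.

**Step 5: remaining properties.** Return to centered intervals of lengths $1$ and $\beta$. Riesz's rearrangement inequality and uniqueness show that $U$ and $V$ are symmetric decreasing, hence of bounded variation.

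Put $Q=U*V$. The equations $\Lambda U=Q*V$ and $\Lambda V=Q*U$ show that $U$ and $V$ are Lipschitz on their intervals. By Cauchy–Schwarz, they also give $\Lambda U\le\sqrt\Lambda$.

Finally, integrate the identity of measures $(sQ)'=(sU)'*V+U*(sV)'$ against $Q$. If $U_e,V_e$ are the endpoint values, the result is
$$\tfrac12\Lambda=\tfrac12\Lambda(1-U_e^2)+\tfrac12\Lambda(1-\beta V_e^2).$$
This is the claimed endpoint identity. ∎

### A.2 The Fourier model

Let $y_h=(x_{\tau h+r})_{0\le r<\tau}$. Reversing the columns of $X$ and shifting time gives the block Toeplitz matrix $(y_{t-s})_{t<n,\,s<m}$, with the same scores.

The spectral density $F(\omega)=\sum_h\mathbb E[y_hy_0^\top]e^{-ih\omega}$ has eigenvectors $(e^{i\xi r})_r$ with eigenvalues $f(\xi)$, where $\tau\xi\equiv\omega \pmod{2\pi}$.

Put $M=2(n+m)+1$ and $\omega_j=2\pi j/M$. Let $F_M$ be the sum defining $F$, restricted to $|h|<M/2$. It converges uniformly to $F$, so it is positive definite for large $N$. We may therefore realize the data exactly as
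$$y_h=\sqrt{\frac{\log N}M}\sum_{j\in\mathbb Z_M}a_je^{i\omega_jh},\qquad a_{-j}=\bar a_j .$$
Here the $a_j\in\mathbb C^\tau$, $0\le j<M/2$, are independent centered Gaussians with covariance $F_M(\omega_j)/\log N$. They are circular complex, except that $a_0$ is real.

We work on $\ell^2(\mathbb Z_M;\mathbb C^\tau\oplus\mathbb C)$, and hats now denote the unitary discrete Fourier transform. Let $\Pi$ restrict the two components to $[0,n)$ and $[0,m)$ respectively. For a symbol $b=(b_j)$, let $D[b]$ be the Fourier multiplier with blocks $\begin{pmatrix}0&b_j\\ b_j^*&0\end{pmatrix}$, and put $H[b]=\Pi D[b]\Pi$.

Then $H=H[a]$ is the symmetric dilation of $X/\sqrt{M\log N}$. Its leading eigenvectors $w_1,w_2,\dots$ are the pairs of left and right singular vectors, divided by $\sqrt2$.

Set $\sigma_*^2=\lim\Lambda n/M$. Since $\sum_j|\hat u_j|^2|\hat v_j|^2=\|u*v\|^2/M$, every $w=2^{-1/2}(u,v)$ in the range of $\Pi$ satisfies
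$$\langle w,H[b]w\rangle\le\|b\|_2\,\|u*v\|/\sqrt M . \tag{5}$$
The off-diagonal block of $H[b]$ has squared Hilbert–Schmidt norm at most $\min(n,m)\|b\|_2^2/M\le(\frac32\sigma_*^2+o(1))\|b\|_2^2$. Together with Lemma A.1, this bounds the top two eigenvalues:
$$\lambda_1(H[b])\le(\sigma_*+o(1))\|b\|_2,\qquad\lambda_2(H[b])\le\big(\tfrac{\sqrt3}2\sigma_*+o(1)\big)\|b\|_2 . \tag{6}$$

For a wave, summation by parts gives $|\hat W_j|\le C/(1+M|\omega_j-\theta|)$, with distances taken modulo $2\pi$. Moreover,
$$\langle W,H[b]W\rangle=\operatorname{Re}\Big(c'\sum_jg_j\,c^*b_j\Big), \tag{7}$$
where the scalars $g_j=g_j(\theta)$ satisfy $\|g\|_2\to\sigma_*$ and $|g_j|\le C(1+M|\omega_j-\theta|)^{-2}$.

Fix a small $\epsilon>0$. Let $a_j^\flat$ be the nearest point to $a_j$ in the ball of radius $\epsilon$. Put $a^\sharp=a-a^\flat$ and $S=\{j:|a_j|>\epsilon\}$.

Constants $C$ and $O(\epsilon)$ terms are uniform in $\epsilon$, while $C_\epsilon$ may depend on it. The symbol $o(1)$ refers to $N\to\infty$ at fixed $\epsilon$, and $o_\epsilon(1)$ tends to zero with $\epsilon$. We write $\langle j\rangle=1+\operatorname{dist}(j,M\mathbb Z)$.

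### A.3 An entrywise resolvent estimate

For an operator $A$, let $A(j,k)$ be its blocks in the Fourier basis, and put
$$A\{t,k\}=\sum_je^{i(\omega_j-\omega_k)t}A(j,k).$$
Thus $A$ maps the function $e^{i\omega_kt}\zeta$ to $e^{i\omega_kt}A\{t,k\}\zeta$. A geometric sum gives $|\Pi(j,k)|\le1/\langle j-k\rangle$.

For $|z|\ge\sigma_*/4$, define
$$B=z^{-1}D[a^\flat]\Pi,\qquad\Psi=(1-B)^{-1},\qquad\phi_k(t)=\Psi\{t,k\},$$
$$G=z^{-1}\Pi\Psi=\Pi(z-H[a^\flat])^{-1}\Pi .$$

**Lemma A.2.** *If $\epsilon$ is small enough, then whp, for all $|z|\ge\sigma_*/2$ and all indices,*
$$|\phi_k(t)|\le C,\qquad|\phi_k(t)-\phi_k(t')|\le C(|t-t'|/M)^{1/8}+C(\log N)^{-1/2}.$$
*For real $z$ we also have $|G(j,k)|\le C/\langle j-k\rangle$.*

*Proof.* First fix $z$ with $|z|=\sigma_*/4$. In this proof, $\|\cdot\|_q$ denotes the $L^q(\mathbb P)$ norm.

**A weighted bound.** Conjugating $\Pi$ by the Fourier weight $\langle\cdot-k\rangle^{1/4}$ changes its $(j,j')$ entry by at most $v^{-1/4}\max(u,v)^{-3/4}$, where $u=\langle j-k\rangle$ and $v=\langle j'-k\rangle$. Schur's test with $u^{-1/2}$ shows that this kernel is bounded on $\ell^2$, uniformly in $M$. For small $\epsilon$, the Neumann series therefore converges in the weighted space. So, deterministically,
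$$\sum_j\langle j-k\rangle^{1/2}|G(j,k)|^2\le C . \tag{8}$$

**The mean.** Expand $(D[a]\Pi)^p$ in the time domain, for $p\le3$. It equals $(M\log N)^{-p/2}$ times a sum of products $y_{h_1}(r_1)\cdots y_{h_p}(r_p)$, each multiplying a deterministic operator. Between any two of the $\tau+1$ channels, that operator is either zero or a cyclic shift restricted to an intersection of $p$ arcs. Its $\{t,k\}$ entries are thus $O(1)$, and its $(j,k)$ entries are $O(1/\langle j-k\rangle)$.

The absolute covariances of all pairs of variables $y_h(r)$ sum to $O(M)$. Wick's formula gives
$$\|(D[a]\Pi)^p\{t,k\}\|_2\le C(\log N)^{-p/2},\qquad\|(D[a]\Pi)^p(j,k)\|_2\le\frac{C(\log N)^{-p/2}}{\langle j-k\rangle}.$$

Replacing $a$ by $a^\flat$ changes the Fourier entries by amounts whose $L^2$ norms sum over $j$ to at most $N^{-c_\epsilon}$, for some $c_\epsilon>0$. Indeed, a term of the Fourier expansion changes only if one of its $p$ indices lies in $S$. This has polynomially small probability, and $\sum_j|\Pi(j,k)|=O(\log N)$.

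Let $q\ge16$ and $\mu=\max_{k,t}\|\phi_k(t)\|_q$, which is finite. We have $\Psi=1+B+B^2+\Psi B^3$, and
$$|(\Psi B^3)\{t,k\}|\le\sum_j|\phi_j(t)||B^3(j,k)| .$$
Cauchy–Schwarz now yields
$$|\mathbb E\phi_k(t)-I|\le C(1+\mu)(\log N)^{-1/2}. \tag{9}$$

**Fluctuations.** The vector $a^\flat$ is a $C(\log N)^{-1/2}$-Lipschitz function of a standard Gaussian vector. From $d\Psi=\Psi\,D[da^\flat]\,G$ we get
$$d\phi_k(t)=\sum_je^{i(\omega_j-\omega_k)t}\phi_j(t)\,D[da^\flat](j,j)\,G(j,k). \tag{10}$$
By (8),
$$|\nabla\phi_k(t)|\le C(\log N)^{-1/2}\max_j\langle j-k\rangle^{-1/4}|\phi_j(t)| .$$
The maximum has $L^q$ norm at most $\mu\big(\sum_j\langle j\rangle^{-q/4}\big)^{1/q}\le2\mu$.

The Maurey–Pisier inequality [15] states that $\|\Phi-\mathbb E\Phi\|_q\le C\sqrt q\,\||\nabla\Phi|\|_q$ for Lipschitz functions $\Phi$ of a standard Gaussian vector. Combined with (9), it gives
$$\mu\le1+C(1+\mu)(\log N)^{-1/2}+C\mu\sqrt{q/\log N}.$$
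Take $q=c\log N$ with $c$ a small constant. Then $\mu\le C$.

For increments, fix $t,t'$, and put $\vartheta=|t-t'|/M$ and $\mu'=\max_k\|\phi_k(t)-\phi_k(t')\|_q$. The exponentials in (10) at $t$ and $t'$ differ by at most $C(\vartheta\langle j-k\rangle)^{1/8}$. The same argument gives
$$\mu'\le C(\log N)^{-1/2}+\tfrac12\mu'+C\vartheta^{1/8}.$$

These functions are analytic in $1/z$. Cauchy's formula and Minkowski's inequality therefore give the same $L^q$ bounds for their suprema over $|z|\ge\sigma_*/2$. Since $q=c\log N$, Markov's inequality and a union bound over $M^3$ triples prove the first two claims.

**Off-diagonal decay.** We use a displacement identity of the kind studied in [16]. The cyclic shift $T$ commutes with $D[a^\flat]$. For real $z$, the Neumann series gives
$$[T,G]=z^{-1}\Psi^*[T,\Pi]\Psi .$$
In the time basis, $[T,\Pi]$ has $2(\tau+1)$ nonzero entries, each equal to $\pm1$. Hence
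$$|e^{-i\omega_j}-e^{-i\omega_k}|\,|G(j,k)|\le CM^{-1}\max_{k',t}|\phi_{k'}(t)|^2,$$
which proves the last claim. ∎

### A.4 Clusters of large coefficients

Put $L=\log^4N$, $\delta=\log^{-2}N$ and $K=\lceil2/\epsilon^2\rceil$. Split $S$ into *clusters* by joining points at cyclic distance at most $L$.

Call $J\subset(0,M/2)$ *short* if it has at most $K$ elements and diameter at most $KL$. There are $N^{1+o(1)}$ short sets. The *energy* $\mathcal E(J)=\sum_{j\in J}a_j^*F_M(\omega_j)^{-1}a_j$ has a gamma law, so for fixed $u>0$,
$$\mathbb P(\mathcal E(J)>u)\le N^{-u+o(1)}. \tag{11}$$
Also $\|a1_J\|_2^2\le(1+o(1))\mathcal E(J)$.

Whp all short sets have energy at most $1+\epsilon$, and $S$ avoids the $L$-neighborhoods of $0$ and $M/2$. We work on this event. The clusters then come in distinct mirror pairs $\pm J$, each has fewer than $K$ elements, and $\max_j|a_j|\le2$. Since clusters are $L$-separated,
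$$\sum_{j\in S\setminus J}\langle j-k\rangle^{-1}\le C_\epsilon\log^{-3}N\qquad(k\in J). \tag{12}$$

For a cluster $J$, let $D_J=D[a^\sharp1_J]$ and $H_J=H[a^\flat]+\Pi D_J\Pi$. Let $Z_J$ be the top eigenvalue of $H_J$, with unit eigenvector $\psi_J$. The operator $H_{-J}$ is the complex conjugate of $H_J$.

Since $\|H_J-H[a1_J]\|\le\epsilon$, (6) gives $\lambda_2(H_J)\le0.9\sigma_*$ for small $\epsilon$. Order the clusters in $(0,M/2)$ as $J_1,J_2,\dots$ by decreasing $Z_J$, and write $Z_\nu=Z_{J_\nu}$.

**Lemma A.3.** *Whp, $Z_{d+1}\ge\sigma_*-O(\epsilon)$ and $Z_\nu-Z_{\nu+1}>\delta$ for all $\nu\le d$.*

*Proof.* Choose a unit vector $c$ and an interval in $(0,\pi)$ on which $c^*Fc\ge1-\epsilon$. In its interior take $N^{1-o(1)}$ frequencies $\omega_k$ whose indices are at least $3KL$ apart. The variables
$$\zeta_k=\sum_{|j-k|\le L/2}g_j(\omega_k)\,c^*a_j$$
are independent complex Gaussians with variance at least $(1-2\epsilon)\sigma_*^2/\log N$. Each exceeds $(1-2\epsilon)\sigma_*$ in modulus with probability at least $N^{-1+2\epsilon}$. So whp at least $d+1$ of them do.

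Since $\|g\|_1\le C$ and $\epsilon$ is small, the window of each such $\zeta_k$ meets $S$. It meets exactly one cluster $J$, and different windows give different clusters. The symbol of $H_J$ equals $a$ on the window. So (7), with a suitable $c'$, gives $Z_J\ge|\zeta_k|-o(1)$. This proves the first claim.

For the gaps, condition on $a^\flat$. This fixes $S$ and the directions of the $a_j$, and we may assume that the clusters have the sizes and positions stated above. The excesses $\varrho_j=|a_j|-\epsilon$, for $j\in S\cap(0,M/2)$, are then independent. Their densities are proportional to
$$(\varrho+\epsilon)^{2\tau-1}\exp\big(-h_j(\varrho+\epsilon)^2\log N\big),\qquad 1-o(1)\le h_j\le C .$$
Hence the $Z_J$ with $J\subset(0,M/2)$ are conditionally independent. Each is a convex function of $\varrho_J$, with value at most $\epsilon$ at zero.

Let $u\ge\sigma_*/2$ and $\lambda=1+4\delta/\sigma_*$. By convexity, $Z_J(\varrho)\ge u$ implies $Z_J(\lambda\varrho)>u+\delta$. When all $\varrho_j\le2$, the density at $\lambda\varrho$ is at least $1-C_\epsilon\delta\log N$ times the density at $\varrho$. The complementary event has probability at most $N^{-3}$. A change of variables and rearrangement give, conditionally,
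$$\mathbb P(u\le Z_J\le u+\delta)\le C_\epsilon\delta\log N\cdot\mathbb P(Z_J>u)+2N^{-3}.$$

Apply this with $u$ equal to the $\nu$-th largest of the other $Z_{J'}$, and sum over $J$. At most $\nu$ clusters exceed their own threshold. So the probability that $Z_{\nu+1}\ge\sigma_*/2$ and $Z_\nu-Z_{\nu+1}\le\delta$ is at most $C_\epsilon\nu\delta\log N+o(1)=o(1)$. ∎

### A.5 Proof of Proposition 3.2

**Step 1: each leading eigenvector uses one mirror pair.** Let $Hw=\sigma w$ with $\|w\|=1$ and $\sigma\ge Z_d-\delta/4$. For small $\epsilon$ we have $\sigma\ge0.95\sigma_*$. With $G=G(\sigma)$, the eigenvalue equation becomes
$$w=\sum_Jw_J,\qquad w_J=GD_Jw. \tag{13}$$
Put $\alpha_J=\|\hat w1_J\|_1$ and $\eta_J=\|(\hat w-\hat w_J)1_J\|_1$. The sum $\alpha=\sum_J\alpha_J$ is positive by (13). Lemma A.2 and (12) give
$$\sum_J\eta_J\le C_\epsilon\,\alpha\log^{-3}N .$$
Moreover,
$$\|(\sigma-H_J)w_J\|=\|\Pi D_J(w-w_J)\|\le2\eta_J. \tag{14}$$

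Call $J$ *resonant* if $|\sigma-Z_J|<\delta/2$. For any other cluster, (14) gives $\|w_J\|\le4\eta_J/\delta$. Also $\alpha_J\le\eta_J+\sqrt K\|w_J\|$. Hence
$$\sum_{J\text{ not resonant}}(\alpha_J+\|w_J\|)\le C_\epsilon\,\alpha/\log N .$$
So some cluster is resonant. By Lemma A.3, the resonant clusters are exactly one pair $\pm J_\nu$ with $\nu\le d$. It follows that $\alpha\le C_\epsilon$ and
$$\|\hat w\,1_{S\setminus\pm J_\nu}\|_1=o(1). \tag{15}$$
By (14) and $\lambda_2(H_J)\le0.9\sigma_*$, the vector $w$ lies within $o(1)$ of the span of $\psi_{J_\nu}$ and $\bar\psi_{J_\nu}$.

Conversely, let $J=J_\nu$. Since $\psi_J=G(Z_J)D_J\psi_J$, Lemma A.2 gives $|\hat\psi_J(j)|\le C_\epsilon/(1+\operatorname{dist}(j,J))$. Thus $\psi_J$ and $\bar\psi_J$ are asymptotically orthogonal. By (12), $\|(H-Z_J)\psi_J\|=o(\delta)$, and the same holds for $\bar\psi_J$. So $H$ has at least two eigenvalues within $\delta/4$ of $Z_\nu$.

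Three orthonormal vectors cannot all lie near a two-dimensional space. Hence $w_{2\nu-1}$ and $w_{2\nu}$ are precisely the eigenvectors attached to $\pm J_\nu$. They are real and orthonormal, so
$$\mathbf w_\nu=2^{-1/2}(w_{2\nu-1}+iw_{2\nu})$$
is within $o(1)$ of a unimodular multiple of $\psi_{J_\nu}$ or of $\bar\psi_{J_\nu}$.

**Step 2: the shape in $\ell^2$.** Let $J=J_\nu$ and write $\psi_J=2^{-1/2}(u,v)$, where $u$ and $v$ are unit vectors. Then $\langle\psi_J,H[a1_J]\psi_J\rangle\ge\sigma_*-O(\epsilon)$. By (5), (6) and the energy bound,
$$\|u*v\|^2\ge(\Lambda-O(\epsilon))n,\qquad\mathcal E(J)\ge1-O(\epsilon).$$

Lemma A.1 places $\psi_J$ within $o_\epsilon(1)$ of a wave, with parameters $\theta_\nu$ and $c_\nu$. By (7),
$$\Big|\sum_{j\in J}g_j(\theta_\nu)\,c_\nu^*a_j\Big|\ge\sigma_*-o_\epsilon(1).$$
The decay of $g$ forces $M\theta_\nu/2\pi$ to lie within $L$ of $J$. Next, $|c^*a_j|^2\le(c^*F_Mc)(a_j^*F_M^{-1}a_j)$, with $F_M$ evaluated at $\omega_j$. So Cauchy–Schwarz and $\mathcal E(J)\le1+\epsilon$ give
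$$c_\nu^*F(\theta_\nu)c_\nu\ge1-o_\epsilon(1).$$

Suppose that $\operatorname{dist}(\sum k_\nu\theta_\nu,2\pi\mathbb Z)\le L/M$ for some integers with $0<\max|k_\nu|\le1/\epsilon$. At most $N^{d-1+o(1)}$ tuples of disjoint short sets are compatible with such a relation. By (11) and independence, a given tuple has all its energies above $1-1/(2d)$ with probability at most $N^{-d+1/2+o(1)}$. So whp there is no such relation.

These properties survive complex conjugation of a wave, and $\mathbf w_\nu$ does not depend on $\epsilon$. Letting $\epsilon\to0$ sufficiently slowly, we obtain waves $W_\nu$ such that, in probability, (ii) holds and
$$\|\mathbf w_\nu-W_\nu\|\to0,\qquad c_\nu^*F(\theta_\nu)c_\nu\to1 .$$
Under (A), any eigenvector of $F(\theta)$ with eigenvalue one is a multiple of a single vector $(e^{i\xi r})_r$. Compactness gives (iii).

**Step 3: the uniform estimate.** Fix one small $\epsilon$ again, keeping the waves just chosen. The two eigenvalues attached to $J_\nu$ differ by at most $\delta$. Call one of them $\sigma$. By Cauchy's estimate, their functions $\phi_j$ differ uniformly by $o(1)$.

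Equations (13) and (15), with Lemma A.2, show that on the coordinates retained by $\Pi$, uniformly in $t$,
$$\sqrt M\,e^{-i\theta_\nu t}\,\mathbf w_\nu(t)=\frac1\sigma\sum_{j\in\pm J_\nu}e^{i(\omega_j-\theta_\nu)t}\,\phi_j(t)\,D[a^\sharp](j,j)\,\hat{\mathbf w}_\nu(j)+o(1).$$
The sum has at most $2K$ terms. By Step 2,
$$|\hat{\mathbf w}_\nu(j)|\le C/(1+M|\omega_j-\theta_\nu|)+o(1).$$
So Lemma A.2 bounds the change of the left side between $t$ and $t'$ by $C_\epsilon(|t-t'|/M)^{1/8}+o(1)$.

The first component of the left side is thus asymptotically equicontinuous as a function of $t/n\in[0,1]$. By Step 2, its mean-square distance from $\sqrt{M/2n}\,c_\nu U(t/n)$ tends to zero. Hence so does its uniform distance.

Finally, $Y_{2\nu-1}+iY_{2\nu}$ equals $2\sigma_*\sqrt{M\log N}$ times the first component of $\mathbf w_\nu$, up to a relative error $o(1)$. Here we use that the leading eigenvalues of $H$ converge to $\sigma_*$, by Step 1, (6) and Lemma A.3. Since $\sigma_*^2M/n\to\Lambda$, this is (i). ∎

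## B Proofs of Section 4

We first record a winding-number observation. Suppose that a planar coordinate projection of a set $A$ stays at distance at least $g$ from a point $p$, and let $2r\le\sqrt3g$. Then every edge of $R_A(r)$ subtends an angle less than $2\pi/3$ at $p$. The signed angles therefore sum to zero around each triangle. So the winding number about $p$ defines a linear functional on $H_1(R_A(r))$, compatible with the filtration.

*Proof of Theorem 1.* Apply Proposition 3.2 with $\lceil l/2\rceil$ pairs, and pass to subsequences along which its limits hold almost surely. By (ii), every nontrivial character of $(\theta_\nu t)_\nu$ has average tending to zero on any time interval of length proportional to $n$. By Weyl's criterion, the points $(t/n,(e^{i\theta_\nu t})_\nu)$ become dense in the product of $[0,1]$ and the torus. Parts (i) and (iii) then give $d_H(X^l/s_N,\mathcal A_l)\to0$.

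Next, $\mathcal A_l$ and $\mathbb T^d_\rho$ have the same persistent homology, by Hausmann's crushing argument [17]. First shrink the last coordinate to zero if $l$ is odd. Then apply the nearest-point projections onto centered balls whose radius decreases to $\sqrt d\,\rho$.

This is a continuous family of 1-Lipschitz self-maps of $\mathcal A_l$ that fix $\mathbb T^d_\rho$. It runs from the identity to a retraction onto $\mathbb T^d_\rho$. Nearby maps are contiguous on any finite subcomplex of $R_{\mathcal A_l}(r)$, because the Rips inequality is strict. So the inclusion of the torus induces an isomorphism in homology at every scale. Stability gives the convergence of diagrams.

It remains to compute $Dgm_1(\mathbb T^d_\rho)$. Join the ends of an edge by moving all coordinates along their shorter arcs. This path has the same diameter as the edge, so the edge is homologous to any subdivision of the path. Fine subdivisions of homotopic loops are homologous. Hence the $d$ coordinate circles generate $H_1$ at every scale.

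For $2r\le\sqrt3\rho$, the winding numbers about the origins show that these circles are independent. For $2r>\sqrt3\rho$, each circle is homologous to the boundary of an inscribed equilateral triangle, which is a simplex. The diagram is therefore $d$ copies of $(0,\sqrt3\rho/2)$. The claim on landscapes follows from their stability. ∎

*Proof of Theorem 2.* As above, $X^l/\sqrt{\log N}$ is within Hausdorff distance $o(1)$ of a set $\mathcal A'$. This set is the union, over $0\le r<\tau$, of the copies of $\mathcal A_l$ in which the coordinates of the $\nu$-th pair are multiplied by $|c_\nu(r)|$.

Fix $\nu\le d$. The $\nu$-th planar projection of $\mathcal A'$ is a union of $\tau$ concentric annuli. Each has radius ratio $\rho_+/\rho$ or degenerates to the origin. One of them has inner radius at least $\rho/\sqrt\tau$. Let $\Gamma_\nu$ be a $\nu$-th coordinate circle in the corresponding copy.

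Put
$$p_j=\frac{\rho}{2\sqrt\tau}\Big(\frac{\rho}{3\rho_+}\Big)^{j},\qquad 0\le j\le\tau .$$
The radii of a single annulus meet at most one of the $\tau+1$ intervals $(p_j/2,3p_j/2)$. So some $p_j$, viewed as a point of $\mathbb C$, is at distance at least $g=p_\tau/2$ from the projection.

The winding number about this point is one on $\Gamma_\nu$ and zero on $\Gamma_{\nu'}$ for $\nu'\ne\nu$. Thus $\Gamma_1,\dots,\Gamma_d$ are independent at all scales in $(0,\sqrt3g/2]$. Stability completes the proof. ∎

*Proof of Proposition 4.1.* (i) The Gaussian vector $X_t-X_{t'}$ has covariance of operator norm at most $4$. By Gaussian concentration and a union bound, whp, uniformly in $t$ and $t'$,
$$\frac{\|X_t-X_{t'}\|}{\sqrt m}=\sqrt{2(\gamma(0)-\gamma(t-t'))}+O\Big(\sqrt{\tfrac{\log N}m}\Big).$$
The main term is a metric with diameter of order one, and it is nondecreasing in $|t-t'|$. Each of its Rips complexes consists of the sets $\sigma$ with $\max\sigma-\min\sigma\le h$, for some $h$. Such a complex is discrete or contractible. Stability gives the claim.

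(ii) Whp all rows have norm at most $\sqrt m+(1+o(1))\sqrt{2\log N}$. Fix $\eta>0$ and a point $p\in\mathbb R^m$ with $|p|^2\le2(1-\eta)\log N$. A row lies within $\eta\sqrt{\log N}$ of $p$ with probability at least $\frac12e^{-|p|^2/2}\ge\frac12N^{\eta-1}$.

There are $N^{1-o(1)}$ independent rows. An $\eta\sqrt{\log N}$-net of such points $p$ has size at most $(C/\eta)^m=N^{o(1)}$. So whp every net point has a row nearby.

Since $\eta$ is arbitrary, $X/\sqrt{2\log N}$ is within Hausdorff distance $o(1)$ of the unit ball of $\mathbb R^m$. Every orthogonal projection of it to $\mathbb R^l$ is then within $o(1)$ of the unit ball of $\mathbb R^l$. The ball crushes to a point, so its diagrams in positive degree are empty. ∎
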